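\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{cor}{Corollary}[section]

\title{An elementary proof of the $L^p$ convergence of Griddy Gibbs sampling and other perturbed Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Griddy Gibbs sampler replaces the conditional densities of the Gibbs sampler by interpolants, and in doing so changes its invariant density. Dinh, Rundell and Buzzard justified the method with a general perturbation theorem. For $2\le p\le\infty$, a small $L^p$ change in an ergodic transition density moves the invariant density by at most a proportional amount in $L^p$, and no rate of convergence has to be assumed.

We give a short proof of this theorem that needs only the Cauchy--Schwarz inequality and dominated convergence. It treats all $p$ at once and uses no compactness, spectral theory or interpolation of operators. It also expresses the constants through two numbers: a height at which the kernel is cut and a number of steps of the chain.
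\end{abstract}

\section{Introduction}

Many computations in statistics and the applied sciences require samples from a density $\pi$ in several variables. The Gibbs sampler produces them by redrawing one coordinate at a time from its conditional density. When these conditional densities are expensive, the Griddy Gibbs sampler of Ritter and Tanner \cite{RT} draws from interpolants built on a grid. The transition density $P$ is then replaced by a nearby one, $Q$, and one has to know what the new chain converges to.

Dinh, Rundell and Buzzard \cite{DRB} answered this question with two main results.
\begin{enumerate}
\item If the interpolants lie between two positive constants, the Griddy Gibbs chain has exactly one invariant probability measure, and this measure has a bounded density $\eta$.
\item If $2\le p\le\infty$ and $\|P-Q\|_p$ is small, then $\|\pi-\eta\|_p\le C\|P-Q\|_p$, with $C$ independent of $Q$. This holds for general ergodic chains with transition densities in $L^p$.
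\end{enumerate}
The first result follows from Doeblin's classical argument. The second is the substantial one. Its proof in \cite{DRB} shows that the eigenvalue $1$ is simple, bounds $I-P$ from below on a hyperplane by a compactness argument, and compares the eigenvectors of unit $L^2$ norm. It then converts these back to probability densities and reaches other exponents through the Riesz--Thorin theorem.

Several other approaches to such estimates are known. The reduction to a bound on $(I-P)^{-1}$ goes back at least to Schweitzer \cite{S}. In the Markov chain literature this bound usually comes from an assumed uniform or geometric rate of convergence \cite{M,RS}. For square integrable kernels it can be drawn from the spectral theory of compact operators, for instance from the Fredholm alternative. Antown, Froyland and Galatolo \cite{AFG} use compactness in this setting to obtain linear response. In dynamical systems one plays a strong norm against a weak one by means of a Doeblin--Fortet, or Lasota--Yorke, inequality \cite{KL}. Galatolo's elementary account \cite[Theorem 16 and Lemma 22]{G1} iterates such an inequality, combines it with a compact embedding to get a spectral gap, and then studies perturbations by a telescoping sum.

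In this paper we prove the second result from two direct estimates on the error $h=\eta-\pi$. Cutting the kernel at a large height bounds $\|h\|_p$ in terms of $\|h\|_1$. Running the chain for a fixed number of steps bounds $\|h\|_1$ in terms of an arbitrarily small multiple of $\|h\|_p$. Substituting one estimate into the other finishes the proof. The point is that only the \emph{mean square} over starting points of the distance to equilibrium has to be small. That distance never exceeds $2$, so ergodicity alone makes its mean square small.

The two-norm scheme is borrowed. Our $L^1$ estimate is the telescoping bound of \cite[Theorem 3]{G2}, and the substitution parallels the way R\"ockner and Wang \cite[Proposition 1.3]{RW} combine a weak and a defective Poincar\'e inequality. Truncation is also a familiar tool in criteria for a spectral gap \cite{GW,W}. Our contribution is to observe that, under the hypotheses of \cite{DRB}, dominated convergence supplies both estimates and a single substitution suffices. Nothing has to be proved about eigenspaces, compactness or a spectral gap.

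Section 2 sets up the notation and hypotheses, and Section 3 recalls the proof of the first result. Section 4 contains the whole proof of the second. The remaining material is not used in that proof: Section 5 weakens the hypotheses, and Section 6 gives two examples. We do not revisit the application to unbounded domains in \cite[Section 5]{DRB}.

\section{Mathematical framework}

Let $D\subset\mathbb R^d$ have finite positive volume $V$. A dilation makes the volume equal to $1$. It multiplies the $L^p$ norms of densities by $V^{1-1/p}$ and those of transition densities by $V^{1-2/p}$, so it affects only the constants. We therefore take $V=1$, and then
\[
\|f\|_1\le\|f\|_2\le\|f\|_p\qquad(2\le p\le\infty).
\]

\subsection{Transition densities}

For a measurable function $K$ on $D\times D$, we write $\|K\|_p$ for its norm in $L^p(D\times D)$ and put
\[
Kf(y)=\int_D K(x,y)f(x)\,dx .
\]
The Cauchy--Schwarz inequality gives $|Kf(y)|\le\|K(\cdot,y)\|_p\|f\|_2$ for $p\ge2$. Taking the $L^p$ norm in $y$, we get
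\begin{equation}\label{CS}
\|Kf\|_p\le\|K\|_p\|f\|_2\qquad(2\le p\le\infty).
\end{equation}

A \emph{transition density} is a function $P\ge0$ with $\int_D P(x,y)\,dy=1$ for every $x$. By Fubini's theorem, $\int Pf=\int f$ and $\|Pf\|_1\le\|f\|_1$. The $n$-step transition density, which is the kernel of the $n$th power of the operator, is denoted by $P^n$. An \emph{invariant density} is a probability density $\pi$ with $P\pi=\pi$.

We call $P$ \emph{ergodic} if it has an invariant density $\pi$ such that
\[
a_n(x):=\int_D|P^n(x,y)-\pi(y)|\,dy\longrightarrow0
\qquad\text{for almost every }x\in D.
\]
No rate and no uniformity in $x$ is required.

Section 4 of \cite{DRB} assumes that both chains are ergodic and have unique invariant densities, and that these densities lie in $L^2(D)$ (this is the meaning given there to finite variance). Of these assumptions, our main proof uses only the ergodicity of $P$ and the square integrability.

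\subsection{Gibbs and Griddy Gibbs transitions}

Let $P_i(x)=\pi(x)/\int\pi(x)\,dx_i$ be the conditional density of the $i$th coordinate under the target $\pi\in L^2(D)$. As in \cite{DRB}, these quotients are taken to be well defined. The Gibbs transition density is
\[
P(x,y)=\prod_{i=1}^dP_i(y_1,\dots,y_i,x_{i+1},\dots,x_d).
\]
The Griddy Gibbs transition density $Q$ is the same product with each $P_i$ replaced by an approximating conditional density $Q_i$. Following \cite{DRB}, we suppose that all the factors $Q_i$ lie between two positive constants. Thus, for some $c>0$ and $B<\infty$,
\begin{equation}\label{bounds}
c\le Q(x,y)\le B\qquad(x,y\in D).
\end{equation}

\begin{rem}\label{ae}
For the Gibbs sampler, the standing assumption of \cite{DRB} is a criterion from \cite{ADS} whose conclusion is that $a_n\to0$ $\pi$-almost everywhere. This implies ergodicity in our sense. Indeed, the last factor of $P(x,y)$ vanishes where $\pi(y)=0$, so dominated convergence gives $a_{n+1}(x)\le\int P(x,z)a_n(z)\,dz\to0$ for every $x$.
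\end{rem}

\section{Existence, uniqueness, and boundedness of the invariant density of the Griddy Gibbs chain}

The following statement covers Theorems 3.2 and 3.3 of \cite{DRB}. We include the standard proof to keep the paper self-contained.

\begin{thm}[Existence, uniqueness and boundedness]\label{exist}
A transition density $Q$ satisfying \eqref{bounds} has exactly one invariant probability measure. This measure has a density $\eta\le B$, and $\|Q^n(x,\cdot)-\eta\|_1\to0$ uniformly in $x$.
\end{thm}

\begin{proof}
If $\int f=0$, then $Qf(y)=\int(Q(x,y)-c)f(x)\,dx$. Since $Q-c\ge0$, it follows that $\|Qf\|_1\le(1-c)\|f\|_1$. So $Q$ is a strict contraction of the set of probability densities, which is closed in $L^1(D)$, and it has a unique fixed point $\eta$ there. Moreover,
\[
\|Q^n(x,\cdot)-\eta\|_1=\|Q^{n-1}(Q(x,\cdot)-\eta)\|_1\le2(1-c)^{n-1}.
\]
Finally, any invariant probability measure $\mu$ has the density $\int Q(x,\cdot)\,\mu(dx)\le B$, which must therefore be $\eta$.
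\end{proof}

\section{Sensitivity of the invariant density of an ergodic Markov chain}

In this section $P$ and $Q$ are general transition densities, and \eqref{bounds} is not assumed. We first show that a function of mean zero is controlled by the amount by which $P$ moves it. We then apply this to $\eta-\pi$.

\subsection{An estimate for functions of mean zero}

Let $2\le p\le\infty$, and let $P\in L^p(D\times D)$ be ergodic. Choose first $M>0$ and then $n\ge1$ so that
\begin{equation}\label{choice}
\|(P-M)_+\|_p\le\tfrac14,\qquad M\|a_n\|_2\le\tfrac14 ,
\end{equation}
where $t_+=\max(t,0)$. The first choice is possible by dominated convergence if $p<\infty$, and we take $M=\|P\|_\infty$ if $p=\infty$. The second is possible by dominated convergence, because $0\le a_n\le2$.

\begin{lem}\label{key}
With $A=2(1+Mn)$, every $h\in L^p(D)$ with $\int h=0$ satisfies
\begin{equation}\label{main}
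\|h\|_p\le A\,\|h-Ph\|_p .
\end{equation}
\end{lem}

\begin{proof}
Put $r=h-Ph$, so that $h=r+Pr+\dots+P^{n-1}r+P^nh$. Since $h$ has mean zero,
\[
P^nh(y)=\int_D\bigl(P^n(x,y)-\pi(y)\bigr)h(x)\,dx .
\]
Hence $\|P^nh\|_1\le\int a_n|h|\le\|a_n\|_2\|h\|_2$, and
\begin{equation}\label{weak}
\|h\|_1\le n\|r\|_p+\|a_n\|_2\|h\|_p .
\end{equation}
Next, $h=r+Ph$ and $0\le P\le M+(P-M)_+$. By \eqref{CS} and \eqref{choice},
\begin{equation}\label{strong}
\|h\|_p\le\|r\|_p+M\|h\|_1+\tfrac14\|h\|_p .
\end{equation}
Substituting \eqref{weak} into \eqref{strong} gives $\|h\|_p\le(1+Mn)\|r\|_p+\frac12\|h\|_p$.
\end{proof}

\subsection{Convergence results}

The next theorem contains Theorems 4.1, 4.2 and 4.3 of \cite{DRB}.

\begin{thm}[$L^p$ estimate, $2\le p\le\infty$]\label{Lp}
Let $P,Q\in L^p(D\times D)$ be transition densities with invariant densities $\pi,\eta\in L^2(D)$, and let $P$ be ergodic. Let $A$ be the constant of Lemma \ref{key}, which depends only on $P$ and $p$. If $\|P-Q\|_p\le1/(2A)$, then
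\[
\|\pi-\eta\|_p\le2A\,\|\pi\|_2\,\|P-Q\|_p .
\]
\end{thm}

\begin{proof}
By \eqref{CS}, $\pi=P\pi$ and $\eta=Q\eta$ belong to $L^p(D)$. Their difference $h=\eta-\pi$ has mean zero and satisfies $h-Ph=(Q-P)\eta$. So \eqref{main} and \eqref{CS} give
\[
\|h\|_p\le A\|P-Q\|_p\bigl(\|\pi\|_2+\|h\|_2\bigr)
\le A\|\pi\|_2\|P-Q\|_p+\tfrac12\|h\|_p .\qedhere
\]
\end{proof}

\begin{cor}
Let $2\le p\le\infty$, and suppose that the Gibbs transition density $P$ is ergodic and lies in $L^p(D\times D)$. There are $\delta,C>0$, depending only on $\pi$, $D$ and $p$, such that every Griddy Gibbs chain satisfying \eqref{bounds} and $\|P-Q\|_p<\delta$ has a unique invariant density $\eta$, with $\|\pi-\eta\|_p\le C\|P-Q\|_p$.
\end{cor}

\begin{proof}
By Theorem \ref{exist}, $\eta$ exists, is unique and is bounded. Theorem \ref{Lp} therefore applies, and $P$ is determined by $\pi$.
\end{proof}

In particular, the constants do not depend on the bounds $c$ and $B$ in \eqref{bounds}.

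\begin{rem}
For $p=\infty$ the perturbation need not be small. In that case $\|(Q-P)\eta\|_\infty\le\|P-Q\|_\infty$, because $\|\eta\|_1=1$, and \eqref{main} gives $\|\pi-\eta\|_\infty\le A\|P-Q\|_\infty$.
\end{rem}

\section{Extension to non-ergodic chains}

The results of \cite{DRB} stated in the introduction are now proved. Here we add that uniqueness of $\pi$ can replace ergodicity, at the cost of the explicit constant. This covers periodic chains, and it shows that the theorem does not depend on how the word ``ergodic'' is defined. The argument is a version of the usual Hilbert space duality between injectivity and dense range. Its first step is standard; see, for example, \cite[Section 1]{W}.

\begin{thm}\label{unique}
Let $2\le p\le\infty$, and let $P\in L^p(D\times D)$ be a transition density with exactly one invariant density $\pi$. Then \eqref{main} holds for some $A$ depending only on $P$ and $p$. Consequently, Theorem \ref{Lp} holds with this $A$ and without the assumption of ergodicity.
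\end{thm}

\begin{proof}
Suppose that $w\in L^2(D)$ has mean zero and $Pw=w$. Then $w_+\le Pw_+$, and the two sides have the same integral, so $Pw_+=w_+$. The same holds for $(-w)_+$. These two functions have equal integrals, so they are the same multiple of $\pi$, and $w=0$.

Now consider the subspace of $L^2(D\times D)$ formed by the kernels
\[
K(x,y)=G(x,y)-\int_DP(x,z)G(z,y)\,dz+g(y),
\]
with $G\in L^2(D\times D)$ and $g\in L^2(D)$. Let $W$ be orthogonal to all of them. By Fubini's theorem, for almost every $y$ the function $w=W(\cdot,y)$ has mean zero and satisfies $Pw=w$. Hence $W=0$, and the subspace is dense. Choose $K$ in it with $\|P-K\|_2\le\frac12$.

Let $h\in L^p(D)$ have mean zero, and put $r=h-Ph$. Then $Kh=Gr$, so $h=r+Gr+(P-K)h$. By \eqref{CS}, first $\|h\|_2\le2(1+\|G\|_2)\|r\|_2$, and then
\[
\|h\|_p\le\|r\|_p+\|P\|_p\|h\|_2\le\bigl(1+2\|P\|_p(1+\|G\|_2)\bigr)\|r\|_p .
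\]
This is \eqref{main}, and the proof of Theorem \ref{Lp} used ergodicity only through \eqref{main}.
\end{proof}

\begin{rem}
The hypothesis $\pi,\eta\in L^2(D)$ is automatic. Let $\eta$ be an invariant density of $Q\in L^2(D\times D)$, and choose $M>0$ so that $R=(Q-M)_+$ has $\|R\|_2\le\frac12$. The function $g=\eta-R\eta$ lies between $0$ and $M$, so $u=\sum_{k\ge0}R^kg$ converges in $L^2(D)$ by \eqref{CS}. The integrable function $w=\eta-u$ satisfies $w=Rw$. Thus $\int|w|\le\int\rho\,|w|$, where $\rho(x)=\int R(x,y)\,dy<1$ for every $x$. It follows that $w=0$, that is, $\eta=u\in L^2(D)$. The same argument applies to $\pi$.
\end{rem}

\section{Examples}

Both examples have $D=[0,1]$. The first shows why the mean square of $a_n$, rather than its supremum, appears in \eqref{choice}. The second shows that the restrictions in Theorem \ref{Lp} are needed.

\subsection{A chain that is not uniformly ergodic}

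Partition $D$, up to a null set, into intervals $I_0,I_1,\dots$, where $I_k$ has length $m_k=2^{-k^2}$ for $k\ge1$ and $I_0$ has the remaining length $m_0$. From $I_k$ with $k\ge1$ the chain moves to a uniform point of $I_{k-1}$. From any other point it moves to a uniform point of $I_0$. Then $\pi$ is uniform on $I_0$, and
\[
\|P\|_2^2=1+\sum_{k\ge1}\frac{m_k}{m_{k-1}}<\infty .
\]
The function $a_n$ equals $2$ on $\bigcup_{k>n}I_k$ and $0$ elsewhere. So $\|a_n\|_\infty=2$ for every $n$, while $\|a_n\|_2\to0$ and Theorem \ref{Lp} applies with $p=2$.

\subsection{A small trap}

Let $P\equiv1$, so that $\pi\equiv1$. For $0<t<1$, let $\eta$ be the uniform density on $[0,t]$. Put $Q(x,y)=\eta(y)$ for $x\le t$, and $Q(x,y)=1$ otherwise. Both chains are ergodic, and $\eta$ is invariant for $Q$. For $1\le p<\infty$ we have
\[
\|\pi-\eta\|_p=t^{-1/p}\|P-Q\|_p,\qquad
\|P-Q\|_p^p=t^{2-p}(1-t)^p+t(1-t).
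\]
Let $t\to0$. The first identity shows that the smallness condition cannot be dropped for any finite $p$. Together with the second, it shows that the theorem fails for $1\le p<2$.

\section{Conclusion}

The $L^p$ perturbation theorem of Dinh, Rundell and Buzzard follows from the two inequalities \eqref{weak} and \eqref{strong}, for every $2\le p\le\infty$. The proof also identifies what controls the bias of an approximate sampler such as Griddy Gibbs. Up to a numerical factor, the constant is $(1+Mn)\|\pi\|_2$. Here $M$ is a height above which the exact kernel is small in $L^p$, and $n$ is a time by which the exact chain is close to equilibrium in mean square over its starting point.

\end{document}
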